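\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Lag}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\rsub}{\widehat{\partial}}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A Short Convergence Proof for Multiaffine ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Gao, Goldfarb, and Curtis for the alternating direction method of multipliers (ADMM) with multiaffine constraints. For a large penalty parameter, the iterates are bounded, their limit points are constrained stationary points, and the Kurdyka-\L{}ojasiewicz property yields convergence of the whole sequence. The proof rests on one inequality, which bounds the cost of moving the constraint residual to a prescribed value. Reversing the residual proves descent, and setting it to zero proves boundedness. The argument needs neither the usual bound on dual steps by primal steps nor a sensitivity analysis of constrained minimizers. A short refinement gives a sharp penalty threshold that involves no strong convexity constant.
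\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The \emph{alternating direction method of multipliers} (ADMM) treats a problem
\[
\inf_{\XX,\ZZ}\ \{\phi(\XX,\ZZ) : C(\XX,\ZZ)=0\},\qquad \XX=(X_0,\ldots,X_n),
\]
through its \emph{augmented Lagrangian} with penalty parameter $\rho>0$,
\begin{equation}\label{eq:lag}
\Lag(\XX,\ZZ,\WW)=\phi(\XX,\ZZ)+\la \WW,C(\XX,\ZZ)\ra+\frac{\rho}{2}\|C(\XX,\ZZ)\|^2 .
\end{equation}
One iteration consists of the updates
\begin{equation}\label{eq:admm}
\begin{aligned}
X_i^{k+1}&\in\argmin_{X_i}\Lag(\XX^{k+1}_{<i},X_i,\XX^k_{>i},\ZZ^k,\WW^k),\qquad i=0,\ldots,n,\\
\ZZ^{k+1}&\in\argmin_{\ZZ}\Lag(\XX^{k+1},\ZZ,\WW^k),\\
\WW^{k+1}&=\WW^k+\rho r^{k+1},\qquad\text{where } r^{k+1}=C(\XX^{k+1},\ZZ^{k+1}).
\end{aligned}
\end{equation}

The method goes back to \cite{GabayMercier,GlowinskiMarroco}. With three or more blocks it can diverge even on convex problems \cite{CHYY}. For linear constraints and a smooth final block, however, a large penalty gives convergence for many nonconvex objectives \cite{HLR,LiPong,WYZ}, and tight penalty bounds are known for two blocks \cite{TP}. Gao, Goldfarb, and Curtis \cite{GGC} carried this theory over to \emph{multiaffine} constraints, such as the constraint $Z=XY$ of matrix factorization. Later work includes a majorized variant for nonlinear constraints \cite{HP} and convergence rates for strongly convex objectives with quadratic multiaffine constraints \cite{CCEK}. We know of no proof of the theorems of \cite{GGC} in their full generality other than the original one.

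The main difficulty is that the multiplier update raises $\Lag$ by $\rho\|r^{k+1}\|^2$. One must show that $\Lag$ decreases nevertheless, and that it stays bounded below. Following \cite{WYZ}, the proof in \cite{GGC} uses a separate mechanism for each task. For descent, it bounds $\|\WW^{k+1}-\WW^k\|$ by the step in $\ZZ$, and then bounds that step by the decrease in $\Lag$ using strong convexity \cite[7.3--7.5]{GGC}. The analysis in \cite{HP} also proceeds this way. For the lower bound, it characterizes the iterate as a constrained minimizer and proves that such minimizers are Lipschitz stable under translation of the constraint set \cite[5.17--5.19, 6.11--6.14, 7.6]{GGC}.

In this paper, one inequality replaces both mechanisms. The final block can be shifted so that the residual takes any prescribed value $t$ in the relevant subspace, and this shift raises $\Lag$ by at most
\[
\Bigl(\frac{\rho}{2}+\beta\Bigr)\|t\|^2,
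\]
where $\beta$ does not depend on $\rho$ (Lemma~\ref{lma:shift}). The choice $t=0$ gives a feasible point with objective value at most $\Lag$, and hence boundedness. The choice $t=-r^{k+1}$ gives descent. Indeed, the shifted point lies at most about $\frac{\rho}{2}\|r^{k+1}\|^2$ above the starting value of the $\ZZ$-subproblem. Its residual is at distance $2\|r^{k+1}\|$ from the optimal one, so it lies at least about $2\rho\|r^{k+1}\|^2$ above the minimum. The $\ZZ$-update therefore gains about $\frac32\rho\|r^{k+1}\|^2$ or more, which exceeds what the multiplier update loses.

The case $t=0$ is a form of the familiar comparison with a feasible point; see \cite[Lemma 6]{WYZ} and \cite[Proposition 3.3]{TP}. We have not seen the reversed residual used before, although evaluating an upper and a lower bound at one auxiliary point is also the device in the textbook proof of cocoercivity \cite[Theorem 2.1.5]{Nesterov}. A different comparison argument, based on subtransversality, controls the multiplier update for linearly constrained nonsmooth problems in \cite{LYCM}. Our remaining steps are standard. We credit them where they occur and prove them in full.

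\subsection{Organization of this paper}
Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:main} states the three theorems. Sections~\ref{sec:prelim} and~\ref{sec:general} contain definitions and two elementary facts about block minimization. The theorems are proved in Section~\ref{sec:conv}. Appendix~\ref{apdx}, which those proofs do not need, gives the sharp penalty threshold.

\subsection{Notation and Definitions}
All spaces are finite-dimensional and Euclidean. For a linear map $Q$, we write $\|Q\|$ for its operator norm and $Q^\dagger$ for its pseudoinverse. Thus $QQ^\dagger$ is the identity on $\Img Q$, and $Q^\dagger Q=I$ if $Q$ is injective. The symbols $\rsub$ and $\partial$ denote regular and general subgradients (Section~\ref{sec:prelim}). A \emph{constrained stationary point} of $\min\{q(x):c(x)=0\}$ is a feasible $x$ such that $0\in\partial q(x)+\nabla c(x)^Tw$ for some $w$.

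\section{Multiaffine Constrained Problems}\label{sec:problem}
A map of several blocks of variables is \emph{multiaffine} if it is affine in each block separately. Such a map $M$ is a polynomial, by induction on the number of blocks in the expansion $M(x,u)=M(0,u)+\sum_j x_j\,(M(e_j,u)-M(0,u))$.

Let $\ZZ=(Z_0,Z_1,Z_2)$ and $\ZZ_>=(Z_1,Z_2)$. The problem of \cite{GGC} is
\[
(P)\qquad
\left\{
\begin{aligned}
\inf_{\XX,\ZZ}\quad &\phi(\XX,\ZZ)=f(\XX)+\psi(\ZZ)\\
&C(\XX,\ZZ)=A(\XX,Z_0)+Q\ZZ_>=
\begin{bmatrix}A_1(\XX,Z_0)+Q_1Z_1\\ A_2(\XX)+Q_2Z_2\end{bmatrix}=0,
\end{aligned}
\right.
\]
where $A$ is multiaffine in $(X_0,\ldots,X_n,Z_0)$ and $Q=\operatorname{diag}(Q_1,Q_2)$ is linear. In particular, $C$ is affine in each $X_i$ and in $\ZZ$. The functions $f$ and $\psi$ take values in $\mathbb{R}\cup\{\infty\}$ and are proper and lower semicontinuous (see Section~\ref{sec:discussion}).

To treat all primal blocks alike, we set $X_{n+1}=\ZZ$ and $f_{n+1}=\psi$. We write $P^k=(\XX^k,\ZZ^k,\WW^k)$ and $\Lag^k=\Lag(P^k)$. In the passage from $P^k$ to $P^{k+1}$, let $P^{k,i}$ be the point reached just after block $i$ is updated, and let $\delta_i^k\ge0$ be the decrease in $\Lag$ caused by that update. By \eqref{eq:lag} and \eqref{eq:admm},
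\begin{equation}\label{eq:balance}
\Lag^k-\Lag^{k+1}=\sum_{i=0}^{n+1}\delta_i^k-\rho\|r^{k+1}\|^2 .
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{Assumptions and Main Results}
The two assumptions below are those of \cite{GGC}. Theorems~\ref{main}, \ref{main2}, and~\ref{mainkl} are Theorems 4.1, 4.3, and 4.5 of that paper.

\begin{asm}\label{asm1}
Problem $(P)$ has the following properties.
\begin{description}
\item[A 1.1] When $\rho$ is large, each subproblem in \eqref{eq:admm} attains a finite minimum.
\item[A 1.2] $\Img A\subseteq\Img Q$.
\item[A 1.3] The function $\phi$ is coercive on $\{C=0\}$, the map $Q_2$ is injective, and
\[
\psi(\ZZ)=h(Z_0)+g_1(Z_S)+g_2(Z_2),\qquad Z_S=Z_1\ \text{ or }\ Z_S=(Z_0,Z_1).
\]
Here $h$ is proper, convex, and lower semicontinuous, $g_i$ is $M_i$-Lipschitz differentiable for $i=1,2$, and $g_1$ is strongly convex with modulus $m_1>0$.
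\end{description}
\end{asm}

\begin{thm}\label{main}
Let Assumption~\ref{asm1} hold and let $\rho$ be sufficiently large. Then $\{P^k\}$ is bounded, and there are $v^k\in\partial_\ZZ\Lag(P^k)$ with $v^k\to0$. Every limit point $(\XX^*,\ZZ^*,\WW^*)$ satisfies
\begin{equation}\label{eq:zstat}
C(\XX^*,\ZZ^*)=0,\qquad 0\in\partial\psi(\ZZ^*)+\nabla_\ZZ C(\XX^*,\ZZ^*)^T\WW^* .
\end{equation}
\end{thm}

Stationarity in $\XX$ requires more structure.

\begin{asm}\label{asm2}
Assumption~\ref{asm1} holds, together with the following.
\begin{description}
\item[A 2.1] $f(\XX)=F(\XX)+\sum_{i=0}^n f_i(X_i)$, where $F$ is $M_F$-Lipschitz differentiable and each $f_i$ is proper, lower semicontinuous, and continuous on its domain.
\item[A 2.2] Each index $1\le\ell\le n$ satisfies at least one of two conditions.
\begin{enumerate}
\item $F$ does not depend on $X_\ell$, and $f_\ell$ has strengthened convexity.
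\item Some group of rows of $A$ has the form $R_\ell X_\ell+A'_\ell(\XX_{\ne\ell},Z_0)$ with $R_\ell$ linear and injective. Moreover, $f_\ell$ is $\mu_\ell$-Lipschitz differentiable, or it is convex and we set $\mu_\ell=0$.
\end{enumerate}
\item[A 2.3] At least one of three conditions holds.
\begin{enumerate}
\item $h$ has strengthened convexity.
\item $Z_S=(Z_0,Z_1)$.
\item Some group of rows of $A$ has the form $RZ_0+A'(\XX)$ with $R$ linear and injective.
\end{enumerate}
\end{description}
\end{asm}

\begin{thm}\label{main2}
Let Assumption~\ref{asm2} hold and let $\rho$ be sufficiently large. Then there are $v^k\in\partial\Lag(P^k)$ with $v^k\to0$. For every limit point $(\XX^*,\ZZ^*,\WW^*)$, the pair $(\XX^*,\ZZ^*)$ is a constrained stationary point of $(P)$, and besides \eqref{eq:zstat} we have
\begin{equation}\label{eq:xstat}
0\in\partial f_i(X_i^*)+\nabla_{X_i}F(\XX^*)+\nabla_{X_i}C(\XX^*,\ZZ^*)^T\WW^*,\qquad 0\le i\le n.
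\end{equation}
\end{thm}

\begin{thm}\label{mainkl}
Let Assumption~\ref{asm2} hold, with \textup{A 2.2(2)} for all $0\le\ell\le n$ and with \textup{A 2.3(2)}. If $\Lag$ is a K-\L{} function and $\rho$ is sufficiently large, then the whole sequence $\{P^k\}$ converges to a constrained stationary point and its multiplier.
\end{thm}

\begin{rmk}\label{rmk:rho}
Define
\[
\beta=\max\bigl\{M_1\|Q_1^\dagger\|^2,\ M_2\|Q_2^\dagger\|^2\bigr\}.
\]
Beyond A 1.1, our proofs require $\rho>6\beta$ and, for each $\ell$ at which A 2.2(2) is invoked,
\begin{equation}\label{eq:rhox}
\rho\,\lambda_{\min}(R_\ell^TR_\ell)>M_F+\mu_\ell .
\end{equation}
Appendix~\ref{apdx} lowers $6\beta$ to $2\beta$. This covers every penalty allowed by the explicit bounds in \cite[Remarks 4.2 and 4.4]{GGC}.
\end{rmk}

\subsection{Discussion of Assumptions}\label{sec:discussion}
Our proof of Theorem~\ref{main} uses only the convexity of $g_1$, so that theorem also holds with $m_1=0$. The continuity of $f_i$ on its domain is never used.

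In \cite{GGC}, lower semicontinuity of $f$ is not listed in Assumption 1. It enters through Assumption 3 of that paper, under which the supporting lemmas are proved. For Theorem~\ref{main}, we use it only to know that $f$ is bounded below on bounded sets, and some such condition is necessary.\footnote{Take a bounded sequence of distinct reals $a_j$ with $|a_{j+1}-a_j|\ge1$. Let $f(a_i,a_j)=-(i+j)^2$ for $i\in\{j,j+1\}$ and $f=\infty$ elsewhere, with $\psi=\frac12Z_2^2$ and $C=X_0-Z_2$. Given $\rho$, start from $\XX=(a_j,a_j)$ and $Z_2=\WW=0$. Then $\WW^{k+1}=Z_2^{k+1}=(Z_2^k+\rho X_0^{k+1})/(1+\rho)$ is bounded independently of $j$, so $\XX^k=(a_{j+k},a_{j+k})$ if $j$ is large. If $r^k\to0$, then the steps of $Z_2^k$, and hence those of $X_0^k$, would tend to zero. They do not, so some limit point is infeasible.}

\section{Preliminaries}\label{sec:prelim}
\subsection{Subgradients}
For $x\in\dom q$, we write $u\in\rsub q(x)$ if the linearization error
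\[
D_q(y)=q(y)-q(x)-\la u,y-x\ra
\]
is at least $o(\|y-x\|)$ as $y\to x$. The base point $x$ and the vector $u$ will be clear from the context. The set $\partial q(x)$ consists of the limits of $u_j\in\rsub q(x_j)$ with $x_j\to x$ and $q(x_j)\to q(x)$ \cite[Definition 8.3]{RW}, so it contains $\rsub q(x)$. We use three rules that are immediate from the definition of $\rsub$:
\begin{itemize}
\item $0\in\rsub q(x)$ at a minimizer $x$ (Fermat's rule);
\item $\rsub(q+H)=\rsub q+\nabla H$ for differentiable $H$;
\item for a separable sum $\sum_i q_i(x_i)$, the set of regular subgradients is $\prod_i\rsub q_i(x_i)$.
\end{itemize}

\subsection{Smoothness, Convexity, and Coercivity}
A function $q$ is \emph{$M$-Lipschitz differentiable} if $\nabla q$ is $M$-Lipschitz. In that case $|D_q(y)|\le\frac M2\|y-x\|^2$. Convexity gives $D_q\ge0$, and strong convexity with modulus $m$ gives $D_q(y)\ge\frac m2\|y-x\|^2$. \emph{Strengthened convexity} means that $D_q(y)\ge\omega(\|y-x\|)$ for all $x$, $y$, and $u\in\partial q(x)$, where $\omega\ge0$ is a function such that $\omega(t_k)\to0$ forces $t_k\to0$. A function is \emph{coercive} on a set if its sublevel sets within that set are bounded.

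\subsection{K-\L{} Functions}
A proper lower semicontinuous $q$ is a \emph{Kurdyka-\L{}ojasiewicz (K-\L{}) function} \cite{ABS} if the following holds at each $x$ with $\partial q(x)\ne\emptyset$. There are $\epsilon,\eta>0$ and a continuous concave $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
\[
\varphi'(q(y)-q(x))\,\dist(0,\partial q(y))\ge1
\quad\text{whenever } \|y-x\|<\epsilon \text{ and } 0<q(y)-q(x)<\eta .
\]

\section{General Properties of ADMM}\label{sec:general}
The first lemma is the usual expansion of a subproblem about its minimizer, as in \cite[Lemma 4]{WYZ} and \cite[Lemma 6.8]{GGC}.

\begin{lma}\label{lma:expand}
Let $c$ be affine, and let $G(y)=q(y)+\la w,c(y)\ra+\frac\rho2\|c(y)\|^2$ attain a finite minimum at $x$. Then $u=-(\nabla c)^T(w+\rho c(x))$ belongs to $\rsub q(x)$, and for all $y$,
\[
G(y)-G(x)=D_q(y)+\frac\rho2\|c(y)-c(x)\|^2 .
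\]
\end{lma}
\begin{proof}
The quadratic $G-q$ has gradient $-u$ at $x$, so Fermat's rule gives the first claim. Its Taylor expansion at $x$ is exact and gives the second.
\end{proof}

Next we pass to the limit in the inequality that defines a block update, as is customary for alternating minimization (see, e.g., \cite{BST,HP}). Put
\[
H=F+\la\WW,C\ra+\frac\rho2\|C\|^2,
\]
with $F=0$ when A 2.1 is not assumed. Since $C$ is a polynomial, $\nabla H$ is Lipschitz on bounded sets. We write $\nabla_i$ for the gradient in block $i$.

\begin{lma}\label{lma:limit}
Let $i=n+1$, or let \textup{A 2.1} hold and $0\le i\le n+1$. Suppose that $\{P^k\}$ is bounded and that $P^{k+1}-P^{k,i}\to0$.
\begin{enumerate}
\item There are a constant $K$ and vectors $v_i^{k+1}\in\rsub f_i(X_i^{k+1})+\nabla_iH(P^{k+1})$ such that $\|v_i^{k+1}\|\le K\|P^{k+1}-P^{k,i}\|$.
\item If $P^{k+1}\to P^*$ along a subsequence, then $f_i(X_i^{k+1})\to f_i(X_i^*)<\infty$ along it, and $0\in\rsub f_i(X_i^*)+\nabla_iH(P^*)$.
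\end{enumerate}
\end{lma}
\begin{proof}
Let $P[y]$ denote $P$ with block $i$ replaced by $y$. The update of this block satisfies
\[
f_i(X_i^{k+1})+H(P^{k,i})\le f_i(y)+H(P^{k,i}[y])\qquad\text{for all }y.
\]
By Fermat's rule, $v_i^{k+1}=\nabla_iH(P^{k+1})-\nabla_iH(P^{k,i})$ has the properties in (1). Along the subsequence in (2) we also have $P^{k,i}\to P^*$, so lower semicontinuity gives
\[
f_i(X_i^*)\le\liminf f_i(X_i^{k+1})\le\limsup f_i(X_i^{k+1})\le f_i(y)+H(P^*[y])-H(P^*).
\]
Thus $X_i^*$ minimizes the proper function $y\mapsto f_i(y)+H(P^*[y])$, and Fermat's rule applies. Taking $y=X_i^*$ shows that the values converge.
\end{proof}

\section{Convergence Analysis of Multiaffine ADMM}\label{sec:conv}
Throughout this section, Assumption~\ref{asm1} holds, $\rho>6\beta$, and $k\ge1$. By A 1.1, $\Lag^k$ and all $\delta_i^k$ are finite.

\subsection{Proof of Theorem~\ref{main}}
Write $g=g_1+g_2$, and apply Lemma~\ref{lma:expand} to the $\ZZ$-updates. For the update that produces $\ZZ^k$, the $\ZZ_>$-component of the first claim reads
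\begin{equation}\label{eq:mult}
\nabla_{\ZZ_>}g(\ZZ^k)=-Q^T\WW^k .
\end{equation}
For the update that produces $\ZZ^{k+1}$, the second claim gives, for every $\ZZ$,
\begin{equation}\label{eq:growth}
\Lag(\XX^{k+1},\ZZ,\WW^k)-\Lag(\XX^{k+1},\ZZ^{k+1},\WW^k)
\ge D_h(Z_0)+D_{g_1}(Z_S)+\frac{\rho-\beta}{2}\|C(\XX^{k+1},\ZZ)-r^{k+1}\|^2,
\end{equation}
where $D_h,D_{g_1}\ge0$ by convexity. Here we have absorbed $D_{g_2}$ into the last term. This is possible because $Q_2(Z_2-Z_2^{k+1})$ is a component of $C(\XX^{k+1},\ZZ)-r^{k+1}$ and, as $Q_2$ is injective,
\begin{equation}\label{eq:g2}
D_{g_2}(Z_2)\ge-\frac{M_2}{2}\|Z_2-Z_2^{k+1}\|^2\ge-\frac\beta2\|Q_2(Z_2-Z_2^{k+1})\|^2 .
\end{equation}

The next lemma is the key inequality. By A 1.2, every value of $C$ lies in $\Img Q$.

\begin{lma}[Prescribing the residual]\label{lma:shift}
Let $\XX\in\dom f$, $s=C(\XX,\ZZ^k)$, and $t\in\Img Q$. Then the point $\wt\ZZ=(Z_0^k,\ \ZZ_>^k+Q^\dagger(t-s))$ satisfies $C(\XX,\wt\ZZ)=t$ and
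\[
\Lag(\XX,\wt\ZZ,\WW^k)\le\Lag(\XX,\ZZ^k,\WW^k)+\Bigl(\frac\rho2+\beta\Bigr)\|t\|^2 .
\]
\end{lma}
\begin{proof}
The shift $d=(d_1,d_2)=Q^\dagger(t-s)$ satisfies $Qd=t-s$, which is the first claim. By the smoothness of $g$ and \eqref{eq:mult},
\[
\psi(\wt\ZZ)-\psi(\ZZ^k)\le-\la Q^T\WW^k,d\ra+\frac{M_1}{2}\|d_1\|^2+\frac{M_2}{2}\|d_2\|^2
\le-\la\WW^k,t-s\ra+\frac\beta2\|t-s\|^2 .
\]
The inner product cancels the change in the multiplier term of $\Lag$. Hence $\Lag$ increases by at most
\[
\frac\beta2\|t-s\|^2+\frac\rho2\|t\|^2-\frac\rho2\|s\|^2
\le\Bigl(\frac\rho2+\beta\Bigr)\|t\|^2-\Bigl(\frac\rho2-\beta\Bigr)\|s\|^2,
\]
and the last term can be dropped because $\rho\ge2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Descent.} Take $\XX=\XX^{k+1}$ and $t=-r^{k+1}$ in Lemma~\ref{lma:shift}, and substitute the resulting point $\wt\ZZ$ into \eqref{eq:growth}:
\[
2(\rho-\beta)\|r^{k+1}\|^2
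\le\Lag(\XX^{k+1},\wt\ZZ,\WW^k)-\Lag(\XX^{k+1},\ZZ^{k+1},\WW^k)
\le\delta_{n+1}^k+\Bigl(\frac\rho2+\beta\Bigr)\|r^{k+1}\|^2 .
\]
With $\gamma=\frac32-\frac{3\beta}{\rho}>1$, this says that
\begin{equation}\label{eq:gain}
\delta_{n+1}^k\ge\gamma\rho\|r^{k+1}\|^2 .
\end{equation}
By \eqref{eq:balance}, it follows that
\begin{equation}\label{eq:descent}
\Lag^k-\Lag^{k+1}\ge\Bigl(1-\frac1\gamma\Bigr)\sum_{i=0}^{n+1}\delta_i^k\ge0 .
\end{equation}

\emph{Boundedness.} Now take $\XX=\XX^k$ and $t=0$. With $\wt\ZZ^k=(Z_0^k,\ZZ_>^k-Q^\dagger r^k)$, the point $(\XX^k,\wt\ZZ^k)$ is feasible and
\[
\phi(\XX^k,\wt\ZZ^k)\le\Lag^k\le\Lag^1 .
\]
These points are bounded by coercivity, so $\phi$ is bounded below on them by lower semicontinuity. Therefore $\{\Lag^k\}$ converges, and \eqref{eq:descent} and \eqref{eq:gain} give
\begin{equation}\label{eq:vanish}
\delta_i^k\to0\quad(0\le i\le n+1),\qquad r^k\to0 .
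\end{equation}
In particular $\ZZ^k-\wt\ZZ^k\to0$, so $\{\ZZ^k\}$ is bounded. By \eqref{eq:mult}, so is $\{Q^T\WW^k\}$. Since $\WW^k-\WW^0$ lies in $\Img Q$, on which $Q^T$ is injective, $\{\WW^k\}$ is bounded too.

\emph{Stationarity.} Limit points are feasible because $r^k\to0$. Also $\|P^{k+1}-P^{k,n+1}\|=\rho\|r^{k+1}\|\to0$, so Lemma~\ref{lma:limit} applies with $i=n+1$. Part (1) supplies $v^k$. Part (2) gives \eqref{eq:zstat}, since the gradient of $\|C\|^2$ vanishes at a feasible point.
\end{proof}

\subsection{Proof of Theorem~\ref{main2}}
\begin{proof}
We first deduce from \eqref{eq:vanish} that the steps in blocks $1,\ldots,n+1$ tend to zero, reading off the cases of Assumption~\ref{asm2} as in \cite{GGC}. Write $\Delta Y=Y^k-Y^{k+1}$ for any variable $Y$. Lemma~\ref{lma:expand}, with $q=F+f_\ell$ viewed as a function of $X_\ell$, gives
\begin{equation}\label{eq:xstep}
\delta_\ell^k\ge
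\begin{cases}
\omega(\|\Delta X_\ell\|)&\text{under A 2.2(1)},\\[2pt]
\frac12\bigl(\rho\lambda_{\min}(R_\ell^TR_\ell)-M_F-\mu_\ell\bigr)\|\Delta X_\ell\|^2&\text{under A 2.2(2)}.
\end{cases}
\end{equation}
In view of \eqref{eq:rhox}, $\Delta X_\ell\to0$ for $1\le\ell\le n$.

For the final block, let $E^k=C(\XX^{k+1},\ZZ^k)-r^{k+1}$. Taking $\ZZ=\ZZ^k$ in \eqref{eq:growth} gives
\begin{equation}\label{eq:zstep}
\delta_{n+1}^k\ge D_h(Z_0^k)+\frac{m_1}{2}\|\Delta Z_S\|^2+\frac{\rho-\beta}{2}\|E^k\|^2,
\qquad\text{and}\qquad \|\Delta Z_2\|\le\|Q_2^\dagger\|\,\|E^k\| .
\end{equation}
Hence $D_h(Z_0^k)$, $\Delta Z_S$, $E^k$, and $\Delta Z_2$ tend to zero. Under A 2.3(1) or (2), this gives $\Delta Z_0\to0$ at once. Under A 2.3(3), $R\,\Delta Z_0$ is a group of rows of $E^k-Q\,\Delta\ZZ_>$, so again $\Delta Z_0\to0$. Finally, $\Delta\WW=-\rho r^{k+1}\to0$.

The points $P^{k+1}$ and $P^{k,i}$ always agree in $X_0$, so $P^{k+1}-P^{k,i}\to0$ for every $i$. Thus Lemma~\ref{lma:limit} applies to all blocks. Since $\Lag=H+\sum_{i=0}^{n+1}f_i(X_i)$ and $\nabla_\WW H=C$, part (1) yields
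\begin{equation}\label{eq:v}
v^k=(v_0^k,\ldots,v_{n+1}^k,r^k)\in\rsub\Lag(P^k),\qquad v^k\to0 .
\end{equation}
At a limit point $P^*$, part (2) and feasibility yield \eqref{eq:xstat} and $0\in\rsub\Lag(P^*)$. The primal component of this inclusion is $0\in\rsub\phi(\XX^*,\ZZ^*)+\nabla C(\XX^*,\ZZ^*)^T\WW^*$, which is constrained stationarity.
\end{proof}

\subsection{Proof of Theorem~\ref{mainkl}}
\begin{proof}
Let $e_k=\|P^{k+1}-P^k\|$. Under the present hypotheses, \eqref{eq:xstep} also holds for $\ell=0$. Together with \eqref{eq:zstep}, it bounds $\|\Delta X_i\|^2$ by a multiple of $\delta_i^k$ for all $0\le i\le n+1$. Moreover, $\|\Delta\WW\|^2\le\rho\,\delta_{n+1}^k$ by \eqref{eq:gain}. So \eqref{eq:descent}, \eqref{eq:v}, and Lemma~\ref{lma:limit}(1) provide constants $a,b>0$ with
\[
\Lag^k-\Lag^{k+1}\ge a\,e_k^2,\qquad \dist(0,\partial\Lag(P^k))\le b\,e_{k-1}.
\]
Fix a limit point $P^*$. We know that $0\in\partial\Lag(P^*)$, and Lemma~\ref{lma:limit}(2) shows that the monotone sequence $\Lag^k$ has limit $\Lag^*=\Lag(P^*)$.

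What remains is the argument of Attouch, Bolte, and Svaiter \cite{ABS}. If $\Lag^k=\Lag^*$ for some $k$, the iterates are constant from then on. Otherwise, take $\epsilon,\eta,\varphi$ from the K-\L{} property at $P^*$. Consider only $k$ so large that $\Lag^k-\Lag^*<\eta$, and put $\varphi_k=\frac ba\varphi(\Lag^k-\Lag^*)$. If $\|P^k-P^*\|<\epsilon$, then concavity and the K-\L{} inequality give
\[
e_{k-1}(\varphi_k-\varphi_{k+1})\ge b\,e_{k-1}\,\varphi'(\Lag^k-\Lag^*)\,e_k^2\ge e_k^2,
\]
and hence $2e_k\le e_{k-1}+\varphi_k-\varphi_{k+1}$. By the triangle inequality, the quantity
\[
T_k=\|P^k-P^*\|+e_{k-1}+\varphi_k
\]
therefore satisfies $T_{k+1}\le T_k$ whenever $T_k<\epsilon$. Since $e_k\to0$ and $\varphi_k\to0$, we have $\liminf T_k=0$. So $T_k$ is eventually nonincreasing and tends to zero, and $P^k\to P^*$. The limit is stationary by Theorem~\ref{main2}.
\end{proof}

\appendix
\section{The Sharp Penalty Threshold}\label{apdx}
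The condition $\rho>6\beta$ served only to obtain \eqref{eq:gain} with some $\gamma>1$. Everywhere else, $\rho>2\beta$ was enough. To close the gap, we treat the nonconvex variable $Z_2$ by the classical bound on the dual step \cite{HLR,WYZ}.

\begin{lma}
Under Assumption~\ref{asm1}, if $\rho>2\beta$, then \eqref{eq:gain} holds with $\gamma=\frac32-\frac\beta\rho>1$.
\end{lma}
\begin{proof}
The $\ZZ$-subproblem is the sum of a problem in $(Z_0,Z_1)$ and a problem in $Z_2$. Write $\delta_{n+1}^k=\delta'+\delta''$ and $r^{k+1}=(r_1,r_2)$ accordingly.

In the first problem, shift $Z_1^k$ so that the residual becomes $-r_1$. By the computation in Lemma~\ref{lma:shift}, this costs at most $(\frac\rho2+\beta)\|r_1\|^2$. Since $h+g_1$ is convex, Lemma~\ref{lma:expand} places the shifted point at least $2\rho\|r_1\|^2$ above the minimum. Hence $\delta'\ge\gamma\rho\|r_1\|^2$.

In the second problem, let $z=Z_2^k-Z_2^{k+1}$. By \eqref{eq:mult}, $\rho\|Q_2^Tr_2\|\le M_2\|z\|$. Since $r_2\in\Img Q_2$ and $Q_2$ is injective,
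\[
\rho\|r_2\|\le M_2\|Q_2^\dagger\|\,\|z\|\le\beta\|Q_2z\|\le\frac\rho2\|Q_2z\| .
\]
Lemma~\ref{lma:expand} and \eqref{eq:g2} now give $\delta''\ge\frac{\rho-\beta}{2}\|Q_2z\|^2\ge2(\rho-\beta)\|r_2\|^2\ge\gamma\rho\|r_2\|^2$.
\end{proof}

Thus Remark~\ref{rmk:rho} holds with $2\beta$ in place of $6\beta$. The explicit conditions in \cite[(4.2)]{GGC} imply $\rho>2\beta$. Indeed, the first of them is equivalent to $\rho>2M_2\|Q_2^\dagger\|^2$, and the second includes $\rho>2(M_1/m_1)M_1\|Q_1^\dagger\|^2$.

As in the linearly constrained theory \cite{TP}, the factor $2$ cannot be lowered. Consider minimizing $-\frac12Z_2^2$ subject to $Z_2=0$, with no other variables, so that $\beta=1$. For $\rho>1$, ADMM gives $Z_2^{k+1}=\WW^{k+1}=-\WW^k/(\rho-1)$. If $\rho=2$ and $\WW^0\ne0$, the iterates alternate between two infeasible points.

\end{document}
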